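# G-Invariant Representations using Coorbits: A Square-Root Bound on the Number of Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a finite group $G$ act orthogonally on a $d$-dimensional real vector space. Balan and Tsoukanis showed that fixed entries of the sorted coorbits of $2d$ generic windows separate the orbits, and that taking several entries per window can lower this count, at best to $d+1$. We bound the number of windows needed when an arbitrary fixed fraction $\varphi$ of each sorted coorbit is kept. The bound holds for every finite group. For an irreducible action it is
$$O\Big(\sqrt{\min\{\log (2|G|),\ d\log (2d)\}/\varphi}\Big),$$
and for weighted graphs on $n$ vertices it is $O(\sqrt{n\log n})$ when $\varphi$ is fixed. A family of 2-groups shows that the square-root term is optimal up to a constant factor.

## 1 Introduction

Many learning problems have a symmetry that the predictions should ignore. A graph, for instance, is stored as a matrix that depends on an arbitrary numbering of its vertices. One can remove this ambiguity with a feature map that is constant on orbits, distinguishes different orbits, and is stable under perturbations.

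Sorted coorbits give such maps for every finite group $G$. One fixes windows $w_1,\dots,w_p$, sorts the inner products of the signal with the orbit of each window, and keeps some of the entries. Keeping only the largest entry gives the max filter of [8, 17]. Each window costs one coorbit computation, so it is natural to ask how small $p$ can be.

The known explicit bounds for general groups come from dimension counts [8, 11] and are linear in the dimension $d$. Balan and Tsoukanis [5, Theorem 3.2] proved that $2d$ generic windows suffice for any choice of entries. Their Theorem 3.6 trades windows for additional entries, but always requires $p\ge d+1$. The revised version [6] replaces $2d$ by $2d-d_G$, where $d_G$ is the dimension of the fixed subspace. It also gives a criterion in terms of the dimensions of certain semialgebraic sets, which must be computed for the group at hand. Much smaller counts are known for sorted projections of point clouds [16, 12, 14], where both the group and the windows have a special form.

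We prove a general bound in which an irreducible constituent of dimension $k$ costs about $\sqrt{k\log k}$ windows, and each further copy of it costs about $\log k$. It applies to any selection containing a fixed fraction of each coorbit, and in particular to full coorbits. Thus $O(\sqrt{d\log d})$ windows suffice for every irreducible finite subgroup of $O(d)$, and so do $O(\sqrt{\log|G|})$. Some irreducible groups need order $\sqrt d\asymp\sqrt{\log|G|}$ windows even for selections containing 99% of the entries.

As in [3, 5, 16], we start from the linear equations that match the entries of two coorbits. We then regard a solution as a polynomial function of the windows and study the $G$-module it generates. The matchings force this module to have many linear syzygies, and we show that there cannot be that many.

In the rest of this section we fix notation.

In Section 2 we study a finite invariant set made of two orbits, and bound how much of it can be matched along a subspace.

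In Section 3 we prove the injectivity theorem and its sharpness. The bound on syzygies is proved in Appendix A.

### 1.1 Notation

Let $(\mathscr V,\langle\cdot,\cdot\rangle)$ be a real inner product space of dimension $d$. A group $G$ of order $N$ acts on it by orthogonal maps $U_g$. We write $x\sim y$ if $y=U_gx$ for some $g\in G$, and we put $[p]=\{1,\dots,p\}$.

For $w\in\mathscr V$ and $j\in[N]$, let $\Phi_{w,j}(x)$ be the $j$-th largest entry of $(\langle U_gw,x\rangle)_{g\in G}$, counted with repetitions. For $\mathbf w=(w_1,\dots,w_p)\in\mathscr V^p$ and $S\subset[N]\times[p]$, put
$$S_i=\{j:(j,i)\in S\},\qquad \Phi_{\mathbf w,S}(x)=\big(\Phi_{w_i,j}(x)\big)_{(j,i)\in S}.$$
This map is $G$-invariant. It *separates orbits* if $\Phi_{\mathbf w,S}(x)=\Phi_{\mathbf w,S}(y)$ implies $x\sim y$. A statement holds for *generic* $\mathbf w$ if it holds outside the zero set of a nonzero polynomial.

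A *matching* is a set $M\subset G\times G$ in which no two pairs have the same first coordinate or the same second coordinate. The letter $C$ denotes absolute constants.

### 1.2 Representation theory notation

Decompose the complexification of $\mathscr V$ as
$$\mathscr V_{\mathbb C}=\bigoplus_\pi E_\pi\otimes\mathbb C^{m_\pi}.$$
Here $\pi$ runs over the $s$ inequivalent irreducible representations that occur, $d_\pi=\dim E_\pi$, and $m_\pi\ge1$. Thus $d=\sum_\pi m_\pi d_\pi$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathscr V_{\mathbb C}$.

**Definition 1.1.** *For a representation $\rho$ of $G$ on a complex vector space $E$, let*
$$\Lambda(\rho)=1+\log_2\min\sum_k2^{\dim L_k},$$
*where the minimum is over finite covers of $\rho(G)$ by affine subspaces $L_k\subset\operatorname{End}(E)$. Write $\Lambda$ for this number on $\mathscr V_{\mathbb C}$, and $\Lambda_\pi=\Lambda(\pi)$.*

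We use the following form of Jordan's theorem.

**Theorem 1.2** (Collins [9]). *For $n\ge71$, every finite subgroup of $GL_n(\mathbb C)$ has an abelian normal subgroup of index at most $(n+1)!$.*

**Lemma 1.3.** *Let $\rho$ have dimension $n$. If $\rho(G)$ has an abelian subgroup of index $J$, then $\Lambda(\rho)\le1+n+\log_2J$. In all cases,*
$$\Lambda(\rho)\le\min\{\log_2(2N),\ Cn\log(2n)\}.$$

*Proof.* A finite abelian matrix group is simultaneously diagonalizable, so each of its cosets spans a space of dimension at most $n$. This proves the first claim. Theorem 1.2 then gives the bound $Cn\log(2n)$, after embedding in $GL_{71}(\mathbb C)$ if necessary. Covering by points gives $\log_2(2N)$. □

## 2 Finite invariant subsets of vector spaces

In this section $x$ and $y$ are vectors with disjoint orbits in a direct sum of copies of $\mathscr V_{\mathbb C}$. Let $\mathscr M$ be the complex span of the two orbits. Since $\mathscr M$ is a quotient of $\mathbb C[G]^2$, the multiplicity of $\pi$ in it is at most $2d_\pi$.

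**Theorem 2.1.** *There is a chain of submodules $0=W_0\subset W_1\subset\cdots$ of $\mathscr M$ with the following properties. Let $f_{\pi,j}$ be the multiplicity of $\pi$ in $W_j$, and put*
$$H_\pi=d_\pi\sum_{j\ge1}4^{-j}(f_{\pi,j}-f_{\pi,j-1}).$$

1. *We have $\sum_\pi H_\pi\le\Lambda$, and $H_\pi\le\Lambda_\pi$ for every $\pi$.*
2. *If $M$ is a matching and a subspace $Z\subset\mathscr M$ contains $gx-hy$ for all $(g,h)\in M$, then*
$$\frac{|M|}N\le6\sum_{j\ge1}4^{-j}\dim(Z\cap W_j).$$

The proof needs two lemmas. Let $Y$ be a uniformly random entry of the list of $2N$ vectors $(gx)_{g\in G}$, $(gy)_{g\in G}$. For subspaces $K\subset L\subset\mathscr M$, let $\delta(K,L)$ be the least error probability of a rule that guesses the coset $Y+K$ from the coset $Y+L$. Part 3 of the next lemma adapts the halving argument of online learning [15].

**Lemma 2.2.**

1. *If $K\subset L\subset L'$, then $\delta(K,L')\le\delta(K,L)+\delta(L,L')$.*
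2. *For all subspaces $K,L$ we have $\delta(K\cap L,L)\le\delta(K,K+L)$.*
3. *Every chain $K_0\subset\dots\subset K_t$ satisfies $\sum_l\delta(K_{l-1},K_l)\le\Lambda$. If $K_0$ contains all isotypic components of $\mathscr M$ other than that of $\pi$, the sum is at most $\Lambda_\pi$.*

*Proof.* For part 1, compose the two rules. For part 2, the coset $Y+L$ determines $Y+K+L$, from which we guess $Y+K$. The cosets $Y+K$ and $Y+L$ together determine $Y+(K\cap L)$.

For part 3, apply an optimal cover from Definition 1.1 to $x$ and to $y$. This covers the values of $Y$ by affine subspaces $Q_k\subset\mathscr M$ with $\sum_k2^{\dim Q_k}\le2^\Lambda$. For an affine subspace $Q$, put
$$\omega(Q)=\sum_{k:\,Q\cap Q_k\ne\emptyset}2^{\dim(Q\cap Q_k)}.$$
This weight is monotone in $Q$. If $Q',Q''\subset Q$ are disjoint affine subspaces, then $\omega(Q')+\omega(Q'')\le\omega(Q)$. Indeed, if $Q_k$ meets both, then both intersections are proper affine subspaces of $Q\cap Q_k$.

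Given $Y+K_l$, guess a coset of $K_{l-1}$ of largest weight inside it. Whenever the guess is wrong, $\omega(Y+K_{l-1})\le\omega(Y+K_l)/2$. Since $1\le\omega(Y+K_0)$ and $\omega(Y+K_t)\le2^\Lambda$, each value of $Y$ causes at most $\Lambda$ wrong guesses. Taking expectations gives the first claim.

For the second claim, apply the same argument in the quotient of $\mathscr M$ by the other isotypic components, which is a sum of copies of $E_\pi$. □

For $\theta>0$, call a subspace $K$ *$\theta$-closed* if $\delta(K,L)\le\theta\dim(L/K)$ for all $L\supset K$. The space $\mathscr M$ itself is $\theta$-closed. The following construction is modelled on the Harder–Narasimhan filtration [13].

**Lemma 2.3.** *There is a smallest $\theta$-closed subspace $W(\theta)$, and it is a submodule. Every subspace $K\subset W(\theta)$ is joined to $W(\theta)$ by a chain $K=K_0\subset\dots\subset K_t=W(\theta)$ with*
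$$\sum_l\delta(K_{l-1},K_l)\ge\theta\dim(W(\theta)/K).$$

*Proof.* Suppose $K$ is not $\theta$-closed, and choose $L\supset K$ of least dimension with $\delta(K,L)>\theta\dim(L/K)$. We claim that every $\theta$-closed $W\supset K$ contains $L$. If not, the minimality of $L$ and Lemma 2.2 give
$$\begin{aligned}\delta(K,L)&\le\delta(K,L\cap W)+\delta(W,W+L)\\&\le\theta\dim\big((L\cap W)/K\big)+\theta\dim\big(L/(L\cap W)\big)=\theta\dim(L/K),\end{aligned}$$
a contradiction.

Replace $K$ by $L$ and repeat. The process ends at the smallest $\theta$-closed subspace containing $K$. Starting from $0$ defines $W(\theta)$, and starting from any $K\subset W(\theta)$ gives the required chain. The distribution of $Y$ is $G$-invariant, so $G$ permutes the $\theta$-closed subspaces and preserves the smallest one. □

*Proof of Theorem 2.1.* Put $W_j=W(4^{-j})$. These submodules increase with $j$, and $W_0=0$ because $\delta\le1$. Join consecutive terms by the chains of Lemma 2.3. Then Lemma 2.2(3) gives
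$$\sum_\pi H_\pi=\sum_{j\ge1}4^{-j}\dim(W_j/W_{j-1})\le\Lambda.$$

Now fix $\pi$ and let $R$ be the sum of the other isotypic components. Lemma 2.3 joins $W_{j-1}+(W_j\cap R)$ to $W_j$ by a chain along which the sum of the $\delta$'s is at least $4^{-j}d_\pi(f_{\pi,j}-f_{\pi,j-1})$. Consecutive terms $K\subset L$ of this chain satisfy $(K+R)\cap L=K$, so $\delta(K,L)\le\delta(K+R,L+R)$ by Lemma 2.2(2). After we add $R$ to every term, the chains for different $j$ concatenate. Lemma 2.2(3) gives $H_\pi\le\Lambda_\pi$.

For part 2, let $W_\infty$ be the eventual value of $W_j$. Then $\delta(W_\infty,\mathscr M)\le4^{-j}\dim\mathscr M$ for all large $j$, so $Y+W_\infty$ is constant. Hence, for each $(g,h)\in M$, the distinct vectors $gx$ and $hy$ lie in one coset of $Z\cap W_\infty$. Any rule that guesses $Y$ from this coset is wrong on at least one of them.

Put $a_j=\dim(Z\cap W_j)$. Lemma 2.2 and the closedness of $W_{j-1}$ yield
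$$\begin{aligned}\frac{|M|}{2N}\le\delta(0,Z\cap W_\infty)&\le\sum_{j\ge1}\delta\big(W_{j-1},W_{j-1}+(Z\cap W_j)\big)\\&\le\sum_{j\ge1}4^{1-j}(a_j-a_{j-1})=3\sum_{j\ge1}4^{-j}a_j.\end{aligned}$$
□

## 3 Representation of inner product spaces

We first recall the general bound of Balan and Tsoukanis.

**Theorem 3.1** ([5, Theorem 3.2], as refined in [6, Theorem 2.4]). *If $p\ge2d-d_G$, then for generic $\mathbf w\in\mathscr V^p$ the map $\Phi_{\mathbf w,S}$ separates orbits for every $S$ with all $S_i$ nonempty.*

Our main result replaces $d$ by two quantities,
$$A=\min\Big\{\Lambda\max_\pi\frac{m_\pi-1}{d_\pi},\ \sum_\pi\frac{(m_\pi-1)\Lambda_\pi}{d_\pi}\Big\},\qquad B=\min\Big\{\sqrt{s\Lambda},\ \sum_\pi\sqrt{\Lambda_\pi}\Big\}.$$
Note that $A=0$ when $\mathscr V_{\mathbb C}$ is multiplicity free.

**Theorem 3.2.** *Let $G$ be any finite group acting orthogonally on $\mathscr V$. Let $0<\varphi\le1$ and*
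$$p>\frac{56A}{\varphi}+\frac{48B}{\sqrt\varphi}.\tag{1}$$
*Then, for generic $\mathbf w\in\mathscr V^p$, the map $\Phi_{\mathbf w,S}$ separates orbits for every $S$ with $|S_i|\ge\varphi N$ for all $i\in[p]$.*

**Corollary 3.3.** *The conclusion of Theorem 3.2 holds in each of the following cases.*

1. *The action is arbitrary, and*
$$p>C\sum_\pi\Big(\frac{(m_\pi-1)\log(2d_\pi)}{\varphi}+\sqrt{\frac{d_\pi\log(2d_\pi)}{\varphi}}\Big).$$
2. *The action is irreducible over $\mathbb R$, and $p>160\sqrt{\Lambda/\varphi}$. Here $\Lambda\le\min\{\log_2(2N),Cd\log(2d)\}$.*
3. *The symmetric group on $n\ge5$ letters acts on $(\mathbb R^n)^{\otimes k}\otimes\mathbb R^c$ by relabelling the indices in $[n]$, and*
$$p>C_k\Big(\frac{c\log n}{\varphi}+\sqrt{\frac{n\log n}{\varphi}}\Big),$$
*where $C_k$ depends only on $k$.*

Weighted directed graphs are the case $k=2$, $c=1$, for which Theorem 3.1 asks for $2n^2-2$ windows. We have not optimized the constants, and in small dimensions Theorem 3.1 can be better.

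*Proof.* Part 1 follows from Lemma 1.3.

In part 2, either $\mathscr V_{\mathbb C}$ is multiplicity free with $s\le2$, or $s=1$, $m_\pi=2$ and $d_\pi=d/2$. The first case is immediate. In the second, $A\le2\Lambda/d$ and $B\le\sqrt\Lambda$, so (1) holds if $\sqrt{\Lambda/\varphi}\le d$. Otherwise $p>2d$ and Theorem 3.1 applies.

In part 3, $\sum_\pi(m_\pi/c)^2$ is the number of orbits on $[n]^{2k}$. So $s$ and $\sum_\pi m_\pi/c$ are bounded in terms of $k$. A one-dimensional $\pi$ has $\Lambda_\pi\le2$. Every other $\pi$ has $d_\pi\ge n-1$ and $\Lambda_\pi\le\log_2(2\cdot n!)$. Hence $A=O_k(c\log n)$ and $B=O_k(\sqrt{n\log n})$. □

We prepare the proof of Theorem 3.2 with a reduction and an algebraic estimate. Suppose that $\Phi_{\mathbf w,S}(x)=\Phi_{\mathbf w,S}(y)$. Pairing the group elements that occupy the same selected rank gives matchings $M_1,\dots,M_p$ with $|M_i|=|S_i|$ and
$$\langle w_i,U_gx-U_hy\rangle=0\qquad\text{for all }i\in[p],\ (g,h)\in M_i.\tag{2}$$

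**Lemma 3.4.** *For fixed matchings $M_1,\dots,M_p$, one of the following holds.*

1. *For generic $\mathbf w$, every solution of (2) has $x\sim y$.*
2. *There are polynomial maps $x,y:\mathscr V^p\times\mathbb R^k\to\mathscr V$, for some $k$, that satisfy (2) identically and such that $y\ne U_gx$ as polynomial maps for every $g\in G$.*

*Proof.* System (2) is linear in $(x,y)$, with coefficients linear in $\mathbf w$. Let $r$ be its maximal rank, and let $D(\mathbf w)$ be a nonzero minor of order $r$. Cramer's rule gives a polynomial solution $(x,y)(\mathbf w,\tau)$, linear in $\tau\in\mathbb R^{2d-r}$, which parametrizes all solutions whenever $D(\mathbf w)\ne0$. If $y=U_gx$ identically for some $g$, the first alternative holds. Otherwise the second does. □

Let $\mathscr P$ be the ring of complex polynomials in $(\mathbf w,\tau)$. The group acts on $\mathscr V_{\mathbb C}\otimes\mathscr P$ through the first factor only. For a finite-dimensional submodule $W$, define its space of syzygies for the $i$-th window by
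$$Z_i(W)=\{v\in W:\langle w_i,v\rangle=0\text{ in }\mathscr P\}.$$
All dimensions are taken over $\mathbb C$.

**Proposition 3.5.** *Let $W\subset\mathscr V_{\mathbb C}\otimes\mathscr P$ be a finite-dimensional submodule in which $\pi$ has multiplicity $f_\pi$. There are numbers $b_i,c_i\ge0$ such that $\dim Z_i(W)\le b_i+c_i^2$ and*
$$\sum_{i=1}^pb_i\le7\sum_\pi(m_\pi-1)f_\pi,\qquad\sum_{i=1}^pc_i\le2(2+\sqrt2)\sum_\pi f_\pi.$$

The proof is in Appendix A. For a single window, quadratic bounds of this kind go back to Castelnuovo's count of quadrics and to the theory of matrix spaces of bounded rank [1]. What we need is that the sums over the windows are bounded independently of $p$.

*Proof of Theorem 3.2.* There are finitely many tuples of matchings. It therefore suffices to exclude the second alternative of Lemma 3.4 when all $|M_i|\ge\varphi N$.

Suppose that it holds. Then $x,y\in\mathscr V_{\mathbb C}\otimes\mathscr P$ have disjoint orbits. Let $\mathscr M$, $W_j$, $f_{\pi,j}$ and $H_\pi$ be as in Theorem 2.1. Let $b_{ij},c_{ij}$ be the numbers given by Proposition 3.5 for $W_j$, and put
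$$\alpha_i=6\sum_{j\ge1}4^{-j}b_{ij},\qquad\beta_i=\sqrt6\sum_{j\ge1}2^{-j}c_{ij}.$$
By (2), the space $Z_i(\mathscr M)$ contains $U_gx-U_hy$ for every $(g,h)\in M_i$. Theorem 2.1(2) gives $\varphi\le\alpha_i+\beta_i^2$. Whether or not $\beta_i\ge\sqrt\varphi$, this implies
$$1\le\frac{\alpha_i}{\varphi}+\frac{\beta_i}{\sqrt\varphi}.\tag{3}$$

Summation by parts gives
$$\sum_j4^{-j}f_{\pi,j}=\frac{4H_\pi}{3d_\pi}.$$
Together with the Cauchy–Schwarz inequality and $f_{\pi,j}\le2d_\pi$, it also gives
$$\sum_j2^{-j}f_{\pi,j}=2\sum_j2^{-j}(f_{\pi,j}-f_{\pi,j-1})\le2\sqrt{2d_\pi}\sqrt{H_\pi/d_\pi}=2\sqrt{2H_\pi}.$$
By Proposition 3.5 and Theorem 2.1(1),
$$\sum_i\alpha_i\le56\sum_\pi\frac{(m_\pi-1)H_\pi}{d_\pi}\le56A,\qquad\sum_i\beta_i\le8\sqrt3\,(2+\sqrt2)\sum_\pi\sqrt{H_\pi}\le48B.$$
Summing (3) over $i$ now contradicts (1). □

### 3.1 Sharpness of the bound

The first term of (1) cannot be dropped. For $G=\{\pm I\}$ we have $A\le2(d-1)$ and $B\le\sqrt2$, while real phase retrieval needs $2d-1$ windows [2]. We now show that the second term has the right order in $s$, $\Lambda$ and $\varphi$ simultaneously.

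**Theorem 3.6.** *Let $s\ge1$ and let $n\ge4$ be a power of $4$. There is a 2-group acting orthogonally in dimension $d=2sn$, with $\log_2(2N)\le2d$, such that $\mathscr V_{\mathbb C}$ is a sum of $s$ inequivalent irreducible representations and the following holds. Suppose that either*

1. *$1/n\le\varphi\le1/4$ and $p\le\frac s4\sqrt{n/\varphi}$, or*
2. *$\varphi=1-2^{-r}$ for an integer $r\ge1$, and $p<s\sqrt n/(2r)$.*

*Then for generic $\mathbf w\in\mathscr V^p$ there are $x\nsim y$ and a set $S$ with all $|S_i|\ge\varphi N$ such that $\Phi_{\mathbf w,S}(x)=\Phi_{\mathbf w,S}(y)$.*

For these groups $A=0$ and $B\le2s\sqrt n$, so Theorem 3.2 applies once $p>96s\sqrt{n/\varphi}$. There are only finitely many sets $S$, so in the range of Theorem 3.6 some fixed $S$ fails on a set of windows of positive measure.

The two orbits will differ by a parity, as in the hypercube examples of [16, 12]. We hide this parity by copying parts of each window into the signal.

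*Proof.* **The group.** Let $\Omega=[s]\times\mathbb Z_{2n}$ and $\mathscr V=\mathbb R^\Omega$. We call the sets $\{l\}\times\mathbb Z_{2n}$ rows. A point $b=(l,k)$ is even or odd according to the parity of $k$. We write $b+t=(l,k+t)$ and $u-b=(l,u-k)$.

Let $\Sigma\subset\{\pm1\}^\Omega$ consist of the sign vectors with product $1$ on each row and product $1$ on the set of all even points. This group is invariant under translations. Let $G$ consist of the maps
$$(U_{t,\sigma}x)_{b+t}=\sigma_bx_b,\qquad t\in\mathbb Z_{2n},\ \sigma\in\Sigma.$$
Then $N=2n\cdot2^{d-s-1}$, so $\log_2(2N)\le2d$.

If the character $\prod_{b\in T}\sigma_b$ is trivial on $\Sigma$, then $T$ is a sum modulo 2 of rows and possibly the set of even points. In particular:

$(*)$ In each row, $T$ contains all or none of the even points, and all or none of the odd points.

Hence the coordinate characters of $\Sigma$ are distinct. The translations are transitive on each row, so the rows span $s$ inequivalent absolutely irreducible representations.

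**Blocks.** Let $h$ be a power of $2$ with $2\le h\le\sqrt n$. For $l\in[s]$, $0\le q<n/h^2$ and $0\le\kappa<h$, form the block consisting of the points
$$\big(l,\,2(qh^2+\kappa h+\beta)\big),\quad0\le\beta<h,\qquad\text{and}\qquad\big(l,\,2(qh^2+\alpha h+\kappa)+1\big),\quad0\le\alpha<h.$$
These $sn/h$ blocks partition $\Omega$. Within a block, the sums $k+k'$ over even points $(l,k)$ and odd points $(l,k')$ are $h^2$ distinct odd residues modulo $2n$.

In case 1, take the least power of two $h$ with $h^2\ge4n\varphi$. Then $2\le h\le\sqrt n$ and $h<4\sqrt{n\varphi}$, so there are more than $p$ blocks. Give one block the label $(i,0)$ for each $i\in[p]$.

In case 2, take $h=\sqrt n$. For each $i$, give $r$ blocks the label $(i,0)$ and $r$ other blocks the label $(i,1)$.

In both cases some block remains unlabelled. In it choose an even point $b_0$, an odd point $b_1$ and a third point $b_2$.

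**The signal.** Using independent variables $\tau_P$ and $\tau_b$, define
$$x^0_b=\begin{cases}\tau_P\,w_{i,u-b}&\text{if $b$ lies in a block $P$ with label $(i,u)$},\\0&\text{if }b\in\{b_0,b_1\},\\\tau_b&\text{otherwise}.\end{cases}$$
Consider the polynomials
$$F_{i,t,\sigma}=\langle w_i,U_{t,\sigma}x^0\rangle=\sum_b\sigma_b\,w_{i,b+t}\,x^0_b.$$

An *$(i,t)$-pair* consists of an even point $b=(l,k)$ and an odd point $b'=(l,k')$ in a block $P$ with label $(i,u)$, such that $k+k'=u-t$. Both points contribute the monomial $\tau_Pw_{i,u-b}w_{i,u-b'}$ to $F_{i,t,\sigma}$, and no other point does. Its coefficient is therefore $\sigma_b+\sigma_{b'}$.

Call $(t,\sigma)$ *$i$-good* if $\sigma_b=-\sigma_{b'}$ for some $(i,t)$-pair. The polynomial $F_{i,t,\sigma}$ determines $t$, through the coefficient of $\tau_{b_2}$. It therefore determines whether $(t,\sigma)$ is $i$-good.

Each block contains at most one $(i,t)$-pair and at least two even points. So every nonempty union of $(i,t)$-pairs violates $(*)$. It follows that, for uniform $\sigma\in\Sigma$, the products $\sigma_b\sigma_{b'}$ over these pairs are independent uniform signs.

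In case 1 there is a pair for $h^2$ values of $t$, so the fraction of $i$-good elements is $h^2/(4n)\ge\varphi$. In case 2 there are $r$ pairs for every $t$, so the fraction is $1-2^{-r}=\varphi$.

**The collision.** For generic $\mathbf w$ we can choose real values of $\tau$ such that:

- distinct polynomials $F_{i,t,\sigma}$ take distinct values;
- $x^0_b\ne0$ for $b\ne b_0,b_1$;
- $|x^0_b|\ne|x^0_{b_2}|$ for $b\ne b_2$.

Indeed, these conditions say that one nonzero polynomial in $(\mathbf w,\tau)$ does not vanish. For small $\varepsilon>0$ put
$$x=x^0+\varepsilon(e_{b_0}+e_{b_1}),\qquad y=x^0-\varepsilon(e_{b_0}+e_{b_1}).$$
If $U_{t,\sigma}x=y$, the coordinate $b_2$ forces $t=0$. Then $\sigma$ is negative exactly at $b_0$ and $b_1$, so $\sigma\notin\Sigma$. Hence $x\nsim y$.

Fix $i$, and order the $(i,t)$-pairs for each $t$. Given an $i$-good $(t,\sigma)$, take the first pair with $\sigma_b=-\sigma_{b'}$. Obtain $\sigma'\in\Sigma$ by changing the signs at $b,b',b_0,b_1$. This defines an involution on the $i$-good elements, and
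$$F_{i,t,\sigma'}=F_{i,t,\sigma},\qquad\langle w_i,U_{t,\sigma'}y\rangle=\langle w_i,U_{t,\sigma}x\rangle.$$

Partition $G$ into classes according to the value of $F_{i,t,\sigma}$. For small $\varepsilon$, each class occupies the same interval of ranks in the sorted coorbits of $x$ and of $y$. The $i$-good elements form a union of classes, and on each of these the involution matches the values for $x$ with those for $y$. So the two sorted coorbits agree at all the corresponding ranks. Let $S_i$ be this set of ranks. □

**Remark 3.7.** A finite solvable subgroup of $GL_d(\mathbb C)$ has an abelian subgroup of index at most $C^d$ [10]. By Lemma 1.3 and Corollary 3.3, $O(\sqrt{d/\varphi})$ windows suffice for irreducible solvable groups, and Theorem 3.6 with $s=1$ shows that this order is optimal. For general irreducible groups the bound in terms of $\log N$ is optimal in the worst case, while a factor $\sqrt{\log d}$ remains between our bounds in terms of $d$. Theorem 3.6 does not cover $\varphi=1$, and we do not know whether full coorbits allow a smaller order.

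**Remark 3.8.** Every linear image of the sorted coorbits that separates orbits is bi-Lipschitz for the metric $\min_g\|x-U_gy\|$ [7, Theorem 1]. The embeddings of Theorem 3.2 are therefore stable. Their target dimension $|S|$ may be large, but composing with a generic linear map to $\mathbb R^{2d}$ preserves injectivity and stability [4].

## Appendices

## A Proof of Proposition 3.5

We split spaces of polynomials repeatedly and charge the lost syzygies to the smaller pieces, using the heavy–light accounting of [18].

A *weighted tree* is a finite rooted tree in which each node $v$ has a positive integer size $n(v)$, and the size of an internal node is the sum of the sizes of its children. At each internal node, one child of largest size is designated *heavy*. The other children are *light*.

**Lemma A.1.** *In a weighted tree whose root has size $f$, for every $t\ge1$,*
$$\sum_{v\text{ light},\ n(v)\ge t}\sqrt{n(v)}\le\frac{(2+\sqrt2)f}{\sqrt t}.$$

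*Proof.* Write $\sqrt{n(v)}=\sum_un(u)/\sqrt{n(v)}$, where $u$ runs over the leaves of the subtree rooted at $v$. Along the path from a leaf to the root, the sizes of successive light nodes at least double. So a leaf $u$ contributes at most $n(u)\,t^{-1/2}\sum_{k\ge0}2^{-k/2}$ in total. □

For $z,x\in\mathscr P^m$, write $z\cdot x=\sum_lz_lx_l$.

**Lemma A.2.** *Let $z_1,\dots,z_q$ be disjoint $m$-tuples of variables of $\mathscr P$. For a subspace $F\subset\mathscr P^m$ of finite dimension $f$, put*
$$k_a(F)=\dim\{x\in F:z_a\cdot x=0\}.$$
*There are $b_a,c_a\ge0$ with $k_a(F)\le b_a+c_a^2$ and*
$$\sum_ab_a\le7(m-1)f,\qquad\sum_ac_a\le(2+\sqrt2)f.$$

*Proof.* If $m=1$ or $f=0$, all $k_a(F)$ vanish. Assume that $m\ge2$ and $f\ge1$. Let $\mathscr E(F)\subset\mathscr P$ be the span of all coordinates of all elements of $F$, and put $e(F)=\dim\mathscr E(F)$. Then $e(F)\le m\dim F$.

We first describe how to *split $F$ along $z_a$*. Put $K_0=F$. While $K_{j-1}\ne0$, choose $\zeta_j\in\mathbb C^m$ so that the substitution $z_a=\zeta_j$ has the largest possible rank on $K_{j-1}$. Let $F_j$ be the image of $K_{j-1}$ under this substitution, and let $K_j\subset K_{j-1}$ be the kernel. The rank is positive, so the process ends. The dimensions of $F_1,F_2,\dots$ are nonincreasing and sum to $\dim F$. We need three properties of this splitting.

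(i) For $a'\ne a$, we have $k_{a'}(F)\le\sum_jk_{a'}(F_j)$. The substitution preserves the equation $z_{a'}\cdot x=0$, so $k_{a'}(K_{j-1})\le k_{a'}(F_j)+k_{a'}(K_j)$.

(ii) The defect $\Delta=e(F)-\sum_je(F_j)$ is nonnegative. The $j$-th substitution maps $\mathscr E(K_{j-1})$ onto $\mathscr E(F_j)$ and annihilates $\mathscr E(K_j)$, so $e(K_{j-1})\ge e(F_j)+e(K_j)$.

(iii) We have $k_a(F)\le\Delta+(m+1)\sum_{j\ge2}\dim F_j$. To see this, consider on $\{x\in F:z_a\cdot x=0\}$ the linear map
$$x\longmapsto\zeta_1\cdot x=(\zeta_1-z_a)\cdot x.$$
Its values lie in $\mathscr E(F)$ and vanish at $z_a=\zeta_1$, so its rank is at most $e(F)-e(F_1)$. If $x$ is in its kernel, differentiate $(\zeta_1-z_a)\cdot x=0$ in each variable of $z_a$ and set $z_a=\zeta_1$. This shows that $x\in K_1$. Hence $k_a(F)\le e(F)-e(F_1)+\dim K_1$, which implies (iii).

Build a tree with root $F$ by splitting every space at depth $a-1$ along $z_a$, for $a=1,\dots,q$. The size of a node $v$ is the dimension of its space $F_v$, and the first child is heavy. By (i), $k_a(F)$ is at most the sum of $k_a(F_v)$ over the nodes $v$ at depth $a-1$.

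If $n(v)\le m$ and $v$ has at least two children, we use the bound $k_a(F_v)\le m$. At all other internal nodes we use (iii). The resulting terms are of four kinds.

- The terms $m$ sum to at most $mf$, since fewer than $f$ nodes have two or more children.
- The defects telescope to at most $e(F)\le mf$.
- The terms $(m+1)n(u)$ for light nodes with $n(u)\le m$ sum to at most $(m+1)f$. The parent of such a node has size greater than $m$, so none of these nodes lies below another.
- The remaining terms are $(m+1)n(u)$ for light nodes with $n(u)\ge m+1$.

Let $b_a$ be the sum of the terms of the first three kinds that arise when splitting along $z_a$. Then $\sum_ab_a\le(3m+1)f\le7(m-1)f$. Let $c_a$ be the sum of the square roots of the corresponding terms of the fourth kind. Then $k_a(F)\le b_a+c_a^2$, and Lemma A.1 with $t=m+1$ gives $\sum_ac_a\le(2+\sqrt2)f$. □

*Proof of Proposition 3.5.* By Schur's lemma, $W=\bigoplus_\pi E_\pi\otimes F_\pi$ with $F_\pi\subset\mathscr P^{m_\pi}$ and $\dim F_\pi=f_\pi$. Put $f=\sum_\pi f_\pi$. We may assume that $f>0$.

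Choose a basis $(\xi_{\pi,k})_k$ of each $E_\pi$. Let $I_i$ be the set of triples $a=(i,\pi,k)$, write $\pi(a)=\pi$, and put $I=\bigcup_iI_i$. The entries of the tuples
$$z_a=\big(\langle w_i,\xi_{\pi,k}\otimes e_l\rangle\big)_{l\in[m_\pi]},\qquad a\in I,$$
form a basis of the complex linear forms in $\mathbf w$. We may therefore take them, together with $\tau$, as the variables of $\mathscr P$. Then $Z_i(W)$ is isomorphic to the kernel of
$$\mu_i:\bigoplus_{a\in I_i}F_{\pi(a)}\to\mathscr P,\qquad(x_a)\mapsto\sum_{a\in I_i}z_a\cdot x_a.$$

**Reduction to graded spaces.** Grade $\mathscr P$ by $\mathbb Z^I$. The variables of $z_a$ have degree $\epsilon_a$, the $a$-th unit vector, and $\tau$ has degree $0$. Order the degrees lexicographically. Replace each $F_\pi$ by the span of the top homogeneous components of its elements. This is the usual passage to initial forms, and it preserves dimension.

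Shift the grading of the $a$-th summand by $\epsilon_a$, so that $\mu_i$ is homogeneous. The top component of an element of the old kernel then lies in the new kernel. So $\dim\ker\mu_i$ does not decrease, and we may assume that $F_\pi=\bigoplus_\lambda F_{\pi,\lambda}$ is graded. Put $n(\lambda)=\sum_\pi\dim F_{\pi,\lambda}$.

**Syzygies in one degree.** Fix $i$ and a degree $\nu$. Choose $a_0\in I_i$ maximizing $n(\nu-\epsilon_{a_0})$. Projecting onto the summands other than $a_0$ shows that the degree-$\nu$ part of $\ker\mu_i$ has dimension at most
$$\dim\{x\in F_{\pi(a_0),\nu-\epsilon_{a_0}}:z_{a_0}\cdot x=0\}+\sum_{a\in I_i\setminus\{a_0\}}\min\{n(\nu-\epsilon_a),n(\nu-\epsilon_{a_0})\}.$$
The pair $\{\nu-\epsilon_a,\nu-\epsilon_{a_0}\}$ determines $\nu$ as its coordinatewise maximum. Summing over $\nu$ therefore gives
$$\dim\ker\mu_i\le\sum_{a\in I_i}k_a(F_{\pi(a)})+T_i,\qquad T_i=\sum_{\{\lambda,\lambda'\}}\min\{n(\lambda),n(\lambda')\},\tag{4}$$
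where the last sum runs over unordered pairs of distinct degrees that agree outside $I_i$.

**Bounding $T_i$.** Form a weighted tree as follows. Its nodes at depth $i$ are the classes of degrees $\lambda$ with $n(\lambda)>0$, where two degrees are in the same class if they agree on $I_1\cup\dots\cup I_i$. The size of a class is the sum of its $n(\lambda)$, so the root has size $f$.

The two members of a pair contributing to $T_i$ lie in different children of one node at depth $i-1$. Let the children of this node have sizes $n_1\ge n_2\ge\cdots$, the first being heavy. A degree in one child has at most one partner in any other given child. So this node contributes at most
$$\sum_{j<j'}\min\{n_j,n_{j'}\}=\sum_{j\ge2}(j-1)n_j\le\Big(\sum_{j\ge2}\sqrt{n_j}\Big)^2$$
to $T_i$. Thus $\sqrt{T_i}$ is at most the sum of $\sqrt{n(v)}$ over the light nodes at depth $i$. Lemma A.1 with $t=1$ gives
$$\sum_i\sqrt{T_i}\le(2+\sqrt2)f.$$

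Finally, for each $\pi$ apply Lemma A.2 to $F_\pi$ and all the tuples $z_a$ with $\pi(a)=\pi$. With the resulting numbers $b_a,c_a$, set
$$b_i=\sum_{a\in I_i}b_a,\qquad c_i=\sqrt{T_i}+\sum_{a\in I_i}c_a.$$
By (4), $\dim Z_i(W)\le b_i+c_i^2$. Moreover $\sum_ib_i\le7\sum_\pi(m_\pi-1)f_\pi$ and $\sum_ic_i\le2(2+\sqrt2)f$, as required. □
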